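# Minimal Fault-Tolerant n–m–n Encoders and the Density of Sphere Packings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Two sigmoidal hidden units solve an encoding problem of any size, provided that they never fail. We consider encoders with one hidden layer of $m$ units that must stay correct when any $f$ hidden units are stuck at 0 or 1. For $1\le f=o(m)$, we prove that the largest possible number of patterns is

$$\Delta_m\left(\frac{4\omega(2+\omega)}{\pi e}\cdot\frac mf\right)^{m/2}e^{o(m)},$$

where $\Delta_m$ is the optimal sphere packing density in $\mathbb R^m$ and $\omega e^{\omega}=1/4$. For fixed $f\ge1$, therefore, $(2+o(1))\ln n/\ln\ln n$ hidden units are necessary and sufficient for $n$ patterns. For $1\le f=o(m)$ we also show that symmetric nets, whose output weights point from a common center to the hidden codes, lose an exponential factor. Finally, the number of patterns is bounded when $f/m$ exceeds $1/4$ by a fixed amount, and the fraction $1/4$ is sharp.

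## I Introduction

An $n-m-n$ encoder reproduces the $n$ rows of the identity matrix through a layer of $m$ hidden units. Binary hidden codes need $\log_2 n$ units. Kruglyak [1] and Phatak, Choi and Koren [2] showed that two continuous valued units are enough for every $n$. The solution in [2] is a pyramid over a regular polygon. Its authors noted that the room for error shrinks as $n$ grows, and they conjectured that the symmetric solution is the most fault-tolerant one.

How much of this saving survives when hidden units can fail? And is the best net still symmetric?

Phatak and Koren [3] obtained fault tolerance by replicating the hidden layer. The work closest in subject to ours is that of Tchernev, Mulvaney and Phatak [4] on perfectly fault-tolerant encoders, whose full text we have not been able to consult. Judd and Munro [5] found experimentally that encoders trained with unreliable units develop error-correcting codes. Raviv et al. [6] protect threshold units by binary codes, and Bangachev et al. [7] bound the size of encoder-like configurations with a prescribed Euclidean margin. We know of no earlier matching bounds for stuck units.

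We determine the largest number of patterns up to a factor $e^{o(m)}$ whenever $1\le f=o(m)$. It grows faster than any exponential in $m$, whereas binary codes allow at most $2^m$ patterns. The weights are unrestricted throughout. Section II gives the topology and the fault model. Section III proves the bound, the matching construction, the result for symmetric nets and the threshold at $1/4$. A discussion and a conclusion follow.

## II Topology

The net is that of [2]. It has three layers, full connections between consecutive layers and no other connections. Hidden and output units have a bias and the activation $1/(1+e^{-u})$. An output is *on* if it is at least $1/2$.

Let $h_{ik}$ be the output of hidden unit $k$ for pattern $i$, and put $x_{ik}=2h_{ik}-1$. Each pattern has its own input weights, so the *codes* $x_1,\dots,x_n$ are arbitrary points of $(-1,1)^m$. In these coordinates, output unit $j$ is on when $w_j\cdot x\ge\theta_j$, where $w_j\in\mathbb R^m$ and $\theta_j\in\mathbb R$ are arbitrary.

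Let $1\le f\le m$. The net is *$f$-tolerant* if all patterns are reproduced whenever at most $f$ hidden units are stuck, each at 0 or 1. A fault in unit $k$ lowers $w_j\cdot x$ by up to $|w_{jk}|+w_{jk}x_k$, or raises it by up to $|w_{jk}|-w_{jk}x_k$. Both extremes are attained. Hence suitable biases exist if and only if

$$w_j\cdot(x_j-x_i)>\sum_{k\in A}\big(|w_{jk}|+w_{jk}x_{jk}\big)+\sum_{k\in B}\big(|w_{jk}|-w_{jk}x_{ik}\big)\tag{1}$$

for all $i\ne j$ and all sets $A,B$ of at most $f$ units. Each $w_j$ may be rescaled by a positive factor. Since (1) is strict, allowing codes in $[-1,1]^m$ does not change the attainable $n$.

Let $N(m,f)$ be the largest $n$ for which an $f$-tolerant $n-m-n$ net exists. Call a net *symmetric* if $w_j=\lambda_j(x_j-c)$ for some center $c\in[-1,1]^m$ and some $\lambda_j>0$. The regular pyramid of [2], with each code on the axis of its triangle, is an example. Let $N_{\rm sym}(m,f)$ be the corresponding maximum over symmetric nets.

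Let $\Delta_m$ be the supremum of the densities of packings of $\mathbb R^m$ by equal balls. We use the standard facts that periodic packings approach this supremum and that $2^{-m}\le\Delta_m\le1$ [8]. Define

$$U(\kappa)=\Delta_m\left(\frac{4\kappa m}{\pi ef}\right)^{m/2},\qquad \gamma=\max_{\ell\ge0}\frac{(2+\ell)^2}{8e^\ell+1}.\tag{2}$$

The derivative of the last fraction has the sign of $1-4\ell e^\ell$. So the maximum is attained at $\ell=\omega=0.2038\ldots$, where $\omega e^\omega=1/4$, and

$$\gamma=\omega(2+\omega)=0.4493\ldots>4/9 .$$

## III Results

Until Theorem 4, we let $m\to\infty$ and assume that $1\le f=o(m)$.

**Theorem 1 :** *If $1\le f=o(m)$, then $N(m,f)\le U(\gamma)\,e^{o(m)}$.*

The proof turns a net into a sphere packing. It uses three lemmas. The first is a routine statement about packing a cube, with the feature that the balls may be much wider than the side of the cube.

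**Lemma 1 :** *Let $P(b,\rho)$ be the largest number of points of $[0,b]^m$ at mutual distance at least $\rho$. For fixed $b>0$ and $0<\rho=o(\sqrt m)$,*

$$P(b,\rho)=\Delta_m\left(\frac{2b^2m}{\pi e\rho^2}\right)^{m/2}e^{o(m)} .$$

**Proof :** A ball of diameter $\rho$ has volume $v=(\pi e\rho^2/2m)^{m/2}e^{o(m)}$. Take a periodic packing by such balls with density at least $\Delta_m/2$. A random translate has on average at least $\Delta_mb^m/(2v)$ centers in the cube. This gives the lower bound.

For every $\beta>0$, the number of integer vectors of length at most $R$ is at most $e^{\beta R^2}\big(\sum_{y\in\mathbb Z}e^{-\beta y^2}\big)^m$. This is $e^{o(m)}$ for $R=o(\sqrt m)$ and $\beta\to\infty$ slowly. Greedy selection therefore gives the following fact.

(∗) If $R=o(\sqrt m)$, then $\{0,\dots,K-1\}^m$ has a subset $V$ with mutual distances at least $R$ and $|V|\ge K^me^{-o(m)}$, uniformly in $K$.

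Fix $\eta>0$ and take $R=\rho/\eta$. The cubes $(b+\eta)y+[0,b]^m$, $y\in V$, are at mutual distance at least $\rho$. Put $P(b,\rho)$ centers in each and let $K\to\infty$. This gives

$$P(b,\rho)\,v\,(b+\eta)^{-m}e^{-o(m)}\le\Delta_m .$$

As $\eta$ is arbitrary, the upper bound follows. Q.E.D.

We will use Lemma 1 in the form

$$K^mP(b,\rho)=U\!\left(\frac{(Kb)^2f}{2\rho^2}\right)e^{o(m)}.\tag{3}$$

The next lemma gives (1) a geometrical meaning. For $s,t\ge0$, define the plane region

$$\Omega(s,t)=\{(x,w):\ |x|\le1,\ \ |w|+wx\le s,\ \ |w|-wx\le t\}.$$

It consists of the pairs (hidden output, weight) for which a fault lowers the net input by at most $s$ and raises it by at most $t$. It is symmetric about the origin, and its points satisfy $|w|\le(s+t)/2$.

**Lemma 2 :** *Fix $0<\varepsilon<1/2$. Every $f$-tolerant net has a set $S$ of at least $ne^{-o(m)}$ patterns, a set $J$ of hidden units and numbers $0\le s_j,t_j\le2\max_k|w_{jk}|$ with the following properties. For $j\in S$ and $k\in J$ we have $(x_{jk},w_{jk})\in\Omega(s_j,t_j)$. For distinct $i,j\in S$,*

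$$\sum_{k\in J}w_{jk}(x_{jk}-x_{ik})>(1-\varepsilon)f(s_j+t_j).\tag{4}$$

**Proof :** For a pattern $j$, write $u_k=|w_{jk}|+w_{jk}x_{jk}$ and $v_k=|w_{jk}|-w_{jk}x_{jk}$. Let $A$ index the $f$ largest $u_k$ and let $B$ index the $f$ largest $v_k$. Put $s_j=\min_Au_k$ and $t_j=\min_Bv_k$.

Cut $[-1,1]$ into $\lceil2/\varepsilon\rceil$ equal intervals. Label $j$ by $A$, by $B$ and by the intervals that contain $x_{jk}$ for $k\in A$. There are at most $\binom mf^2\lceil2/\varepsilon\rceil^f=e^{o(m)}$ labels. Let $S$ be the patterns with the most common label, and let $J$ be the complement of $A\cup B$. The assertion about $\Omega(s_j,t_j)$ is then immediate.

For distinct $i,j\in S$, put $d_k=w_{jk}(x_{jk}-x_{ik})$. The terms of the second sum in (1) equal $v_k+d_k$, so

$$\sum_{k\notin B}d_k>\sum_{k\in A}u_k+ft_j .$$

For $k\in A\setminus B$ we have $d_k\le\varepsilon|w_{jk}|\le\varepsilon(u_k+t_j)$, because $2|w_{jk}|=u_k+v_k$ and $v_k\le t_j$. Subtracting these terms gives

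$$\sum_{k\in J}d_k>(1-\varepsilon)\Big(\sum_{k\in A}u_k+ft_j\Big),$$

which implies (4). Q.E.D.

One family of curves governs both the bound and the construction. For $\ell\ge0$, let $L=2+\ell$. For $|r|\le L$, define

$$q(r)=2\exp\big(\min\{\ell,\max\{0,|r|-1\}\}\big),\qquad X(r)=\int_0^r\frac{du}{q(u)},\qquad Y(r)=\int_0^rq(u)\,du .$$

The functions $X$ and $Y$ are odd and increasing. With $q=q(r)$,

$$(X,Y)=\begin{cases}(r/2,\ 2r), & 0\le r\le1,\\ (1-1/q,\ q), & 1\le r\le1+\ell,\\ (1-(1-v)/q,\ (1+v)q), & r=1+\ell+v,\ \ 0\le v\le1.\end{cases}\tag{5}$$

Thus the curve starts along a line, follows the hyperbola $w(1-x)=1$, and leaves it along a tangent to end at $(1,4e^\ell)$. By (5), it lies in $\Omega(8e^\ell,1)$.

**Lemma 3 :** *For $s,t>0$ there is a function $\tau$ on $\Omega(s,t)$ with $|\tau|\le\sqrt{\gamma(s+t)}$ such that any two points, with values $\tau$ and $\tau'$, satisfy*

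$$(x-x')(w-w')\le t\,\sinh^2\frac{\tau-\tau'}{\sqrt t}.\tag{6}$$

**Proof :** Suppose first that $s\le8t$. Put $p=4(s+t)/9$ and $\tau=(px+w)/(2\sqrt p)$. The inequality $4ab\le(a+b)^2$ gives $(x-x')(w-w')\le(\tau-\tau')^2$, which implies (6).

We have $s\le2p$. For $x\ge0$ this gives $px+w\le p\,(x+2/(1+x))\le2p$. For $x<0$ we have $px+w\le(s+t)/2\le2p$. By symmetry $|\tau|\le\sqrt p$, and $p\le\gamma(s+t)$.

Now suppose that $s>8t$. Dividing $w,s,t$ by $t$ and $\tau$ by $\sqrt t$, we may assume that $t=1$. Take the curve with $s=8e^\ell$ and define

$$F_r(x,w)=q(r)\,(x-X(r))+\frac{w-Y(r)}{q(r)} .$$

At $r=L$ we have $q=s/4>2$ and $F_L=w/q-2-q(1-x)$. We claim that $F_L\le0$ on $\Omega(s,1)$. If $x<0$, this follows from $w\le1$. If $x\ge0$, then $w\le4q/(1+x)$, so $w/q-2\le2(1-x)\le q(1-x)$.

By symmetry $F_{-L}\ge0$. We may therefore let $\tau(x,w)$ be any $r\in[-L,L]$ with $F_r(x,w)=0$. By (2), $|\tau|\le L\le\sqrt{\gamma(s+1)}$.

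Fix a point of $\Omega(s,1)$. The function $r\mapsto F_r$ is continuous and piecewise smooth. Where $q$ is constant, $\partial_rF_r=-2$. For $1<r<1+\ell$, equation (5) gives $F_r=w/q-q(1-x)$ with $q'=q$, so

$$(\partial_rF_r)^2=\big(w/q+q(1-x)\big)^2=F_r^2+4w(1-x)\le F_r^2+4 .$$

The range $-1-\ell<r<-1$ is symmetric. Hence $\operatorname{arsinh}(F_r/2)$ is 1-Lipschitz in $r$, and $|F_r(x,w)|\le2\sinh|r-\tau(x,w)|$ for all $r$. Taking $r=\tau'$ and $q=q(\tau')$, we obtain

$$4(x-x')(w-w')\le\Big(q(x-x')+\frac{w-w'}q\Big)^2=F_{\tau'}(x,w)^2\le4\sinh^2(\tau-\tau').$$

Q.E.D.

**Proof of Theorem 1 :** Fix $\varepsilon$ and apply Lemma 2. We may assume that $|S|\ge2$, since $U(\gamma)\to\infty$. Then $s_j+t_j>0$, for otherwise both sides of (4) vanish. Rescale each $w_j$ so that $s_j+t_j=1$.

Round $s_j$ and $t_j$ up to positive multiples of $\varepsilon$, and keep only the patterns with the most common rounded pair $(s,t)$. This loses a constant factor. We have $t\ge\varepsilon$ and $s+t\le1+2\varepsilon$.

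With $\tau$ from Lemma 3, put $z_{jk}=\tau(x_{jk},w_{jk})$ for $k\in J$, and $z_{jk}=0$ otherwise. Then $z_j\in[-\Lambda,\Lambda]^m$, where $\Lambda^2=\gamma(1+2\varepsilon)$. Divide this cube into $K^m$ cubes of side $b=2\Lambda/K$. Choose $K$, depending only on $\varepsilon$, so large that $t\sinh^2(y/\sqrt t)\le(1+\varepsilon)y^2$ for $|y|\le b$.

Let $z_i$ and $z_j$, with $i\neq j$, lie in the same small cube. Adding (4) for the two orders of the pair and using (6), we find

$$2(1-\varepsilon)f<\sum_{k\in J}(w_{jk}-w_{ik})(x_{jk}-x_{ik})\le(1+\varepsilon)\|z_j-z_i\|^2 .$$

So each small cube holds at most $P(b,\rho)$ patterns, where $\rho^2=2f(1-\varepsilon)/(1+\varepsilon)$. By (3),

$$n\le U\!\left(\gamma\,\frac{(1+2\varepsilon)(1+\varepsilon)}{1-\varepsilon}\right)e^{o(m)} .$$

Since $\varepsilon$ is arbitrary, the theorem follows. Q.E.D.

Combining a point and its normal vector into one Euclidean point goes back to Minty [9], and to the approximation of convex bodies by Dudley [10]. The form $dx\,dw$ is also used as a metric in optimal transport [11]. Lemma 3 adapts these ideas to the nonconvex region $\Omega$ by projecting the region onto the curve (5). Read in the other direction, the same curve turns a packing into a net.

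**Theorem 2 :** *If $1\le f=o(m)$, then $N(m,f)\ge U(\gamma)\,e^{-o(m)}$ and $N_{\rm sym}(m,f)\ge U(4/9)\,e^{-o(m)}$.*

**Proof :** Take the curve with $\ell=\omega$ or $\ell=0$, and put $s=8e^\ell$. Then $s<10$ and $e^{-\ell}>3/4$. Fix $K$ so large that $\delta=2L/K<1/2$, and let

$$\rho^2=2e^\delta(s+1+4\delta)f .$$

Divide $[-L,L]^m$ into $K^m$ cubes of side $\delta$, and shrink each about its center to side $\delta-\delta^2$. By (∗) with $R=2\rho/\delta^2$, we can select $K^me^{-o(m)}$ of the shrunken cubes at mutual distance at least $2\rho$. In each selected cube, place $P(\delta-\delta^2,\rho)$ points at mutual distance at least $\rho$.

Let $G(r)=\int_0^rY(u)X'(u)\,du$, so that $0\le G\le5$. Keep a largest subset of the points $z$ on which $\sum_kG(z_k)$ varies by at most $\delta$. This loses a factor of at most $5m/\delta+1$. Call the remaining points $z_1,\dots,z_n$ and define the net by

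$$x_{jk}=X(z_{jk}),\qquad w_{jk}=Y(z_{jk}).$$

To verify (1), we use the integral form of a Bregman divergence. For $r,r'$ in either order,

$$Y(r)\big(X(r)-X(r')\big)-G(r)+G(r')=\int_{r'}^r\!\int_u^r\frac{q(v)}{q(u)}\,dv\,du\ \ge\ \tfrac12e^{-\min\{\ell,|r-r'|\}}(r-r')^2 .\tag{7}$$

The inequality holds because $\ln q$ is 1-Lipschitz and varies by at most $\ell$. We sum (7) over the coordinates and distinguish two cases.

1. Let $z_i$ and $z_j$ be distinct points of the same cube. Then
$$w_j\cdot(x_j-x_i)\ge\tfrac12e^{-\delta}\rho^2-\delta\ge(s+1+3\delta)f .$$
The curve lies in $\Omega(s,1)$, so each term of the first sum in (1) is at most $s$. Since $|Y|\le s/2$ and $X'\le1/2$, each term of the second sum is at most
$$1+|w_{jk}|\,|x_{jk}-x_{ik}|\le1+s\delta/4<1+3\delta .$$
Hence (1) holds.

2. Let $z_i$ and $z_j$ lie in different cubes. Then $w_j\cdot(x_j-x_i)\ge2e^{-\ell}\rho^2-\delta>2sf$. Every term on the right of (1) is at most $2|w_{jk}|\le s$, so (1) holds again.

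The net is therefore $f$-tolerant. By (3),

$$n\ge U\!\left(\frac{L^2(1-\delta)^2e^{-\delta}}{s+1+4\delta}\right)e^{-o(m)} .$$

As $\delta\to0$, the argument of $U$ tends to $(2+\ell)^2/(8e^\ell+1)$. For $\ell=\omega$ this is $\gamma$. For $\ell=0$ it is $4/9$, and then $w_j=4x_j$, so the net is symmetric. Q.E.D.

Theorems 1 and 2 together give the formula in the abstract. They also give the minimal size of the hidden layer.

**Corollary :** *For fixed $f\ge1$ and $n\to\infty$, the least number of hidden units of an $f$-tolerant encoder is*

$$m=\frac{2\ln n}{\ln\ln n-\ln\ln\ln n+O(1)} .$$

**Proof :** Adding an unused hidden unit shows that $N(m,f)$ is nondecreasing in $m$. Since $2^{-m}\le\Delta_m\le1$, the two theorems give $\ln N(m,f)=\frac m2(\ln m+O(1))$. The least $m$ satisfies $N(m-1,f)<n\le N(m,f)$, so $\ln n=\frac m2(\ln m+O(1))$. Taking logarithms gives $\ln m=\ln\ln n-\ln\ln\ln n+O(1)$, and the formula follows. Q.E.D.

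We next show that the constant $4/9$ cannot be improved by any symmetric net.

**Theorem 3 :** *If $1\le f=o(m)$, then $N_{\rm sym}(m,f)=U(4/9)\,e^{o(m)}$. Consequently*

$$\frac{N(m,f)}{N_{\rm sym}(m,f)}=\left(\tfrac32\sqrt\gamma+o(1)\right)^m,\qquad\tfrac32\sqrt\gamma\approx1.0055 .$$

**Proof :** Only the upper bound remains. Rescale so that $w_j=x_j-c$, apply Lemma 2, and put $\sigma_j=s_j+t_j\le8$. Adding (4) for both orders of a pair gives

$$(1-\varepsilon)f(\sigma_i+\sigma_j)<\sum_{k\in J}(x_{jk}-x_{ik})^2\le m(\sigma_i+\sigma_j)^2/4 .\tag{8}$$

The last step uses $|w_{jk}|\le\sigma_j/2$ for $k\in J$. Thus $\sigma_i+\sigma_j>2/m$, and at most one pattern has $\sigma_j\le1/m$. Discard it.

For each other pattern, let $\sigma$ be the largest integer power of 2 not exceeding $\sigma_j$. Round $s_j$ and $t_j$ up to multiples of $\varepsilon\sigma$. Only $O(\log m)$ rounded pairs $(s,t)$ occur, and we keep the patterns with the most common one. These satisfy $s+t\le(1+2\varepsilon)\sigma_j$.

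For $k\in J$, the remaining $x_{jk}$ lie in $I_k=\{x:(x,x-c_k)\in\Omega(s,t)\}$. This set is a union of a bounded number of intervals. We estimate its length $|I_k|$ in two ways.

- If $x\in I_k$ and $x\ge c_k$, then $(x-c_k)(1-x)\le t$. So $x$ is within $\sqrt t$ of an end of $[c_k,1]$. The same holds on $[-1,c_k]$, and hence $|I_k|\le4\sqrt t$.
- Let $x_-\le x_+$ be the extreme points of $I_k$, and let $d=x_+-x_-$. Both $(x_+-c_k)(1+x_+)$ and $(c_k-x_-)(1-x_-)$ are at most $s$. Both second factors are at least $d$, and one of the first factors is at least $d/2$. Hence $|I_k|^2\le d^2\le2s$.

It follows that $s+t\ge\frac9{16}|I_k|^2$. So $I_k/\sqrt{s+t}$ has length at most $4/3$, and it is covered by $K=4/(3\varepsilon)+O(1)$ intervals of length $\varepsilon$.

Put $z_{jk}=x_{jk}/\sqrt{s+t}$ for $k\in J$, and $z_{jk}=0$ otherwise. The points $z_j$ lie in at most $K^m$ cubes of side $\varepsilon$. By (8), their squared distances exceed $\rho^2=2f(1-\varepsilon)/(1+2\varepsilon)$. Now (3) gives $n\le U(4/9+O(\varepsilon))\,e^{o(m)}$, and $\varepsilon$ is arbitrary. Q.E.D.

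We now allow a constant fraction of the units to fail. For binary codes, Plotkin's bound [12] puts the limit at $f/m=1/4$. Continuous valued units turn out to have the same limit.

**Theorem 4 :** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ such that, for all $1\le f\le m$,*

$$N(m,f)\le C(\varepsilon)\ \text{ if } f\ge(\tfrac14+5\varepsilon)m,\qquad N(m,f)\ge e^{8\varepsilon^2m}\ \text{ if } f\le(\tfrac14-\varepsilon)m .$$

The proof places faults at random so that, on average, one pattern has no advantage over the others in any hidden unit. The following lemma supplies the fault probabilities.

**Lemma 4 :** *Let $a,a'$ be independent and identically distributed, with finite support in $[0,1]$. There are functions $\alpha(y)$ and $\beta(y,y')$ with values in $[0,1]$ such that $E\alpha(a)\le1/8$, $E\beta(a,a')\le1/8$, and, for every $y$ in the support,*

$$(1-\alpha(y))\,y+E\big[(1-\beta(y,a'))(1-a')\big]\le1 .\tag{9}$$

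**Proof :** If $a$ is constant, take $\alpha=\beta=0$. Otherwise $p=Ea$ lies in $(0,1)$. Put $\alpha(y)=(y-p)_+/(2y)$, with $\alpha(0)=0$. Since $4p(y-p)\le y^2$, we have $\alpha(y)\le y/(8p)$, and so $E\alpha\le1/8$.

Let $Z=(1-a')/(1-p)$, which has mean 1. Let $\nu=\Pr(Z>1)$ and $d=E(Z-1)_+=E(1-Z)_+$. The event $Z>1$ contributes $\nu+d\le1$ to $EZ$. Define $u(a')\in[0,1]$ as follows.

- If $\nu+d\ge1/2$, let $u=\frac1{2(\nu+d)}$ when $Z>1$, and $u=0$ otherwise. Then $Eu=\frac12-\frac d{2(\nu+d)}$.
- If $\nu+d<1/2$, let $u=1-\frac1{2(1-\nu-d)}$ when $Z\le1$, and $u=1$ otherwise. Then $Eu=\frac12-\frac d{2(1-\nu-d)}$.

In both cases $E[uZ]=1/2$ and $Eu\le(1-d)/2$. Put $\beta(y,y')=u(y')\,(y-p)_+/(1-p)$. Then $E\beta=d\,Eu\le d(1-d)/2\le1/8$. The left side of (9) equals $y+1-p-(y-p)_+$, which is at most 1. Q.E.D.

**Proof of Theorem 4 :** Codes $x_j\in\{-1,1\}^m$ at Hamming distance greater than $2f$ satisfy (1) with $w_j=x_j$. The greedy argument of Gilbert and Varshamov gives at least $2^m/\sum_{i\le2f}\binom mi$ such codes. By Hoeffding's inequality, this is at least $e^{8\varepsilon^2m}$ when $f\le(\frac14-\varepsilon)m$.

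Now let $f\ge(\frac14+5\varepsilon)m$, which forces $\varepsilon<1/3$. Put $Q=\lceil1/\varepsilon\rceil$ and round each $h_{ik}$ to a nearest value $a_{ik}$ in $D=\{0,1/Q,\dots,1\}$. We first find a set $S$ of at least $c(\varepsilon)n$ patterns, with $c(\varepsilon)>0$, that has the following property.

(∗∗) For any functions $g_k:D\to[0,1]$, the quantity $\frac1m\sum_kg_k(a_{ik})$ exceeds its mean over $S$ by more than $\varepsilon$ for at most $\varepsilon|S|$ patterns $i\in S$.

We use the energy increment argument familiar from regularity lemmas. Let $\varphi_i$ be the unit vector with entries $m^{-1/2}\mathbf 1[a_{ik}=y]$, indexed by $k$ and $y\in D$. Let $\mu_S$ be the mean of $\varphi_i$ over $S$. The quantity in (∗∗) is the inner product of $\varphi_i$ with a vector of squared length at most $Q+1$.

Start with all the patterns. If (∗∗) fails, split $S$ into the offending set $S'$ and the rest $S''$. Then $|S'|>\varepsilon|S|$. Also $|S''|\ge\varepsilon^2|S|$, because the deviations lie in $[-1,1]$ and sum to zero. Moreover $\|\mu_{S'}-\mu_S\|^2\ge\varepsilon^2/(Q+1)$.

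So the size-weighted average of $\|\mu_{S'}\|^2$ and $\|\mu_{S''}\|^2$ is at least $\|\mu_S\|^2+\varepsilon^3/(Q+1)$. Replace $S$ by the part whose mean is longer. Since $\|\mu_S\|\le1$, the process stops within $(Q+1)/\varepsilon^3$ steps, and it yields the required set.

It remains to show that $|S|<1/\varepsilon$. Suppose otherwise. For each $k$, apply Lemma 4 to $a_{ik}$ and also to $1-a_{ik}$, with $i$ uniform in $S$. Regard both pairs of functions as functions of the original values, and let $\alpha_k,\beta_k$ be their pointwise maxima. These have means at most $1/4$. They satisfy (9) both for unit $k$ and for its complement.

Two applications of (∗∗) give a pattern $j\in S$ with

$$\sum_k\alpha_k(a_{jk})\le(\tfrac14+\varepsilon)m,\qquad\frac1{|S|}\sum_{i\in S}\sum_k\beta_k(a_{jk},a_{ik})\le(\tfrac14+\varepsilon)m .$$

A third gives a set $T\subseteq S\setminus\{j\}$ with $|T|\ge(1-2\varepsilon)|S|$ such that $\sum_k\beta_k(a_{jk},a_{ik})\le(\frac14+2\varepsilon)m$ for every $i\in T$.

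By complementing hidden units, we may assume that all $w_{jk}\ge0$. Then (1) reads

$$\sum_kw_{jk}\big[(1-A_k)h_{jk}+(1-B_k)(1-h_{ik})-1\big]>0,\tag{10}$$

where $A_k$ and $B_k$ are the indicators of $A$ and $B$. By convexity, (10) also holds for any two vectors in $[0,1]^m$ whose coordinate sums are at most $f$. For $i\in T$ we may therefore take

$$A_k=3\varepsilon+(1-3\varepsilon)\alpha_k(a_{jk}),\qquad B_k=3\varepsilon+(1-3\varepsilon)\beta_k(a_{jk},a_{ik}).$$

By (9) and the rounding, the nonnegative quantity $(1-\alpha_k)h_{jk}+(1-\beta_k)(1-h_{ik})$ has mean at most $1+\varepsilon$ over $i\in S$. Its mean over $T$ is therefore at most $(1+\varepsilon)/(1-2\varepsilon)$. So the mean over $T$ of each bracket in (10) is at most

$$\frac{(1-3\varepsilon)(1+\varepsilon)}{1-2\varepsilon}-1<0 .$$

This contradicts (10). Q.E.D.

## IV Discussion

The factor $\Delta_m$ appears in both bounds, so the encoding problem contains the asymptotic sphere packing problem. Already for one fault,

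$$\Delta_m^{1/m}=(1+o(1))\sqrt{\frac{\pi e}{4\gamma m}}\;N(m,1)^{1/m}.$$

An exponential improvement of an upper or lower bound for either quantity gives one for the other. It is known that $\Delta_m^{1/m}\ge1/2$ and that $\limsup\Delta_m^{1/m}<\sqrt{e/2\pi}$ [13]. Hence $N(m,f)^{1/m}$ lies between $0.229\sqrt{m/f}$ and $0.302\sqrt{m/f}$ for $1\le f=o(m)$ and large $m$. The construction in Theorem 2 takes a packing as its input, and we make no claim about its running time.

The conjecture in [2] concerns two hidden units and a volume of admissible perturbations. Theorem 3 does not decide that statement. It refutes the analogous statement for many hidden units and $1\le f=o(m)$ stuck-at faults. The reason is visible in (5). On the line $w=4x$, the largest amount by which a fault can raise the net input occurs at $|x|=1/2$. Following the hyperbola for a while beyond this point increases the separation of the patterns without increasing that amount. The best compromise with the growing downward effect of a fault is reached at $\ell=\omega$.

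The Corollary also holds when links may fail as well. A faulty input weight or hidden bias affects only one hidden unit. Suppose that a faulty output weight may take any value no larger in magnitude than the largest weight of its layer, while the output units and their biases remain sound. Build the net of Theorem 2 with $4f$ in place of $f$, so that $w_j\cdot(x_j-x_i)>4sf$, and put $\theta_j=w_j\cdot x_j-2sf$. The actual weights $2w_{jk}$ lie in $[-s,s]$. Thus $f$ faults of these kinds change a net input by at most $2sf$, and all outputs remain correct.

The upper bounds depend on the output layer being a single layer of weighted sums. With an unrestricted decoder, $2f+1$ copies of one hidden unit and a median would handle any $n$. The bounds do not depend on the output tolerance. Since (1) is strict, suitable biases and scaled weights bring the outputs as close to 0 and 1 as desired.

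## V Conclusion

One stuck hidden unit raises the minimal hidden layer of an encoder from 2 units to $(2+o(1))\ln n/\ln\ln n$ units. This is still asymptotically fewer than binary codes need without faults. For $1\le f=o(m)$, the capacity is given up to a factor $e^{o(m)}$ by the sphere packing density and an explicit constant, and symmetric nets fall exponentially short of it. The critical fraction of faulty units is $1/4$. The exact growth rate for a fixed ratio $0<f/m<1/4$ remains open.
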